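\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Gaussian Approximation\\
for Retrieval Error Under Token Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghasvarianjahromi, Barr, Yakimenka, and Kliewer approximate the error probability of TF-IDF retrieval under token erasures by a Gaussian orthant probability. Their main theorem states that, under regularity conditions, this approximation is asymptotically exact. We give a short proof that invokes no limit theorem. The repetition rule keeps the third moments of the individual contributions uniformly small, so the erasure indicators can be exchanged for Gaussian variables one at a time by Taylor's formula in one variable. When the number of documents, the erasure probability, and the design rate are fixed, three of the four original regularity conditions give an approximation error of $O(K_q^{-1/8})$, where $K_q$ is the size of the query support. The same argument gives convergence when the original Lindeberg and boundary conditions are assumed instead.
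\end{abstract}

\begin{IEEEkeywords}
Information retrieval, token erasure, repetition coding, Gaussian approximation, Lindeberg replacement.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A remote retrieval system ranks documents by their similarity to a query that has crossed an unreliable link. If some query tokens are lost, the ranking may change, and repeating the important tokens makes this less likely. For term frequency--inverse document frequency (TF-IDF) features, the resulting error probability was studied for two documents in \cite{itw} and for any fixed number of documents in \cite{source}. The main result of the latter work, \cite[Theorem~1]{source}, says that the score margins may asymptotically be replaced by a Gaussian vector with the same mean and covariance. The Bonferroni and \v{S}id\'ak approximations of \cite{source} are built on that Gaussian vector.

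In this paper, we prove that theorem directly. The argument in \cite{source} has four stages. It verifies a Lindeberg condition in every direction, with separate estimates for lightly and heavily repeated terms, and then applies the Lindeberg--Feller theorem, the Cram\'er--Wold theorem, and the continuity-set criterion for weak convergence. We replace these stages by two observations. First, a term repeated $r$ times has weight at most proportional to $r$, but is lost only with probability $\epsilon^r$. Since $r^3\epsilon^r$ is bounded, one third-moment estimate covers all terms. Second, each erasure moves the margin vector along a single line. The cost of making that erasure Gaussian is therefore a Taylor remainder in one variable.

The replacement of summands one at a time is due to Lindeberg \cite{lindeberg}; see \cite{chin} for a recent account. Its combination with a smoothed indicator is standard, as is taking the smaller of two Taylor remainders \cite[Sec.~27]{billingsley}, and we claim no novelty for these techniques. The closest multivariate result is that of Gopalan, O'Donnell, Wu, and Zuckerman \cite[Theorem~4.1]{gowz}, who use replacement for unions of orthants and allow singular covariance. Their bound depends on a hypercontractivity parameter, which degenerates for heavily repeated terms. Related bounds for polytopes appear in \cite{hkm}, and sharper estimates, with much longer proofs, are available for convex sets \cite{raic} and rectangles \cite{cckk}. None of these results is used below. The model and the limit statement belong to \cite{source}. Our contribution is the third-moment estimate from the repetition rule and the short proof that results from it.

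The conclusion is obtained under conditions (A2)--(A4) of \cite[Appendix~A]{source}, with a rate and without condition (A1) or the boundary hypothesis. Since the theorem in \cite{source} can also be read as assuming the Lindeberg condition itself, we prove that version as well. Our comparison holds for each finite instance, so it also accounts for the fact that the approximating Gaussian law changes along the sequence.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:results} gives the proof and then discusses the assumptions, and Section~\ref{sec:conclusion} concludes. The Appendix covers design rates that vary with the instance.

\section{Problem Statement}
\label{sec:problem}
\subsection{Notation \& Terminology}
Vectors are set in bold, and inequalities between them are coordinatewise. We write $\Phi$ for the standard normal distribution function and $\Phi_m(\cdot\,;\boldsymbol\mu,\boldsymbol\Sigma)$ for that of $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ may be singular. The symbol $C_m$ denotes a constant that depends only on $m$ and may change from line to line. Along a sequence of instances, $A\lesssim B$ means that eventually $A\le CB$, with $C$ independent of the instance and of all indices.

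\subsection{System Model}
We follow \cite[Sec.~III-A]{source}. After stop-word removal, a query of length $L_q$ has a term-frequency vector $\mathbf v_q=(v_i)$ with support $\mathcal S_q$ of size $K_q$. Sums over $i$ run over $\mathcal S_q$ unless indicated otherwise, and $\bar v=K_q^{-1}\sum_i v_i$ is the mean weight. If $M\ge K_q$ tokens remain and the design rate is $R$, then term $i$ is sent
\begin{equation}
r_i=\left\lceil\frac{Mv_i}{RK_q\bar v}\right\rceil
\;\ge\;\frac{v_i}{R\bar v}
\label{eq:rep}
\end{equation}
times. Copies are erased independently with probability $\epsilon$. Hence the indicators $e_i$ of the surviving terms are independent Bernoulli variables with means $p_i=1-\epsilon^{r_i}$.

The receiver holds $n=m+1$ documents with feature vectors $(v_{d_j,i})_i$, together with IDF weights $\zeta_i=\log\frac{n+1}{n_i+1}$, where $n_i$ documents contain term $i$. It returns an index $\hat k$ that minimizes
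\[
\hat s_j=\sum_i\zeta_i^2\,(e_iv_i-v_{d_j,i})^2,
\]
with ties resolved by any rule. Let $k$ be the index selected without erasures, and label the other documents $1,\dots,m$. All probabilities are conditional on the query and the corpus. The quantity of interest is $P_e(\mathbf v_q)=\Pr(\hat k\ne k)$.

\section{Theoretical Results}
\label{sec:results}
In this section, we introduce one deterministic quantity $\Lambda$. Lemma~\ref{lem:small} shows that $\Lambda$ is small, and Lemma~\ref{lem:swap} shows that it controls the Gaussian approximation. The theorem follows at once.

\subsection{Preliminaries}
Put $\xi_i=e_i-p_i$ and $w_i=p_i(1-p_i)$. Expanding the squares shows that the vector of margins $\hat\Delta_j=\hat s_j-\hat s_k$ is
\begin{equation}
\widehat{\boldsymbol\Delta}=\boldsymbol\mu+\sum_i\xi_i\boldsymbol\delta_i,
\qquad
\delta_{j,i}=2\zeta_i^2v_i(v_{d_k,i}-v_{d_j,i}),
\label{eq:margin}
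\end{equation}
where $\boldsymbol\mu$ is its mean. Its covariance is $\boldsymbol\Sigma=\sum_iw_i\boldsymbol\delta_i\boldsymbol\delta_i^\top$. Take $\gamma_i\sim\mathcal N(0,w_i)$, independent of each other and of the erasures, and set
\[
\mathbf Z=\boldsymbol\mu+\sum_i\gamma_i\boldsymbol\delta_i
\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma).
\]
Let $\sigma_j^2=\Sigma_{jj}$ and $b_{j,i}=\delta_{j,i}/\sigma_j$, with $b_{j,i}=0$ if $\sigma_j=0$. Thus $\sum_iw_ib_{j,i}^2\le1$ for each $j$. Define
\begin{equation}
\Lambda=\sum_{j=1}^m\sum_iw_i\min\{b_{j,i}^2,\,|b_{j,i}|^3\}.
\label{eq:Lambda}
\end{equation}
Finally, let $\beta=\Pr(\mathbf Z\ge\mathbf 0)-\Pr(\mathbf Z>\mathbf 0)$ be the Gaussian mass on the boundary of the positive orthant. If every $\sigma_j$ is positive, then $\beta=0$.

\begin{assumption}[Sequence of instances]
\label{as:seq}
Limits are taken along instances with $K_q\to\infty$, while $m$, $\epsilon\in(0,1)$, and $R>0$ stay fixed.
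\end{assumption}

For a fixed integer $r_0\ge1$, let $G=\{i\in\mathcal S_q:r_i\le r_0\}$. The theorem in \cite{source} is derived from the following conditions, which are listed in Appendix~A of that paper.
\begin{enumerate}
\item[(A1)] $1/L_q\lesssim v_i\lesssim1/L_q$ for $i\in G$, and $|G|\to\infty$.
\item[(A2)] $\zeta_i$ and $|v_{d_k,i}-v_{d_j,i}|$ are uniformly bounded.
\item[(A3)] For each fixed unit vector $\mathbf u$, there is $c_u>0$ such that eventually $\sum_{i\in G}(\mathbf u^\top\boldsymbol\delta_i)^2\ge c_u\sum_{i\in G}v_i^2$.
\item[(A4)] $\sum_{i\notin G}v_i^2\big/\sum_{i\in G}v_i^2\to0$.
\end{enumerate}
We need (A3) only for the $m$ coordinate vectors, and (A1) only in the Appendix. For the coordinate vectors, the Lindeberg condition of \cite[Lemma~1]{source} reads as follows.
\begin{enumerate}
\item[(L)] For every $j$ and every $\eta>0$,
\[
\ell_j(\eta):=\sum_i\mathbb E\bigl[\xi_i^2b_{j,i}^2\,
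\mathbf 1\{|\xi_ib_{j,i}|>\eta\}\bigr]\to0 .
\]
\end{enumerate}

\subsection{Gaussian Approximation}
\begin{lemma}[Size of $\Lambda$]
\label{lem:small}
Let Assumption~\ref{as:seq} hold.
\begin{enumerate}
\item[(a)] Under (A2)--(A4), all $\sigma_j$ are eventually positive and $\Lambda=O(K_q^{-1/2})$.
\item[(b)] Under (L), $\Lambda\to0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) On $G$ we have $w_i\ge\epsilon^{r_0}(1-\epsilon)$. Using this, then (A3), (A4), and the Cauchy--Schwarz inequality, we get
\begin{equation}
\sigma_j^2\gtrsim\sum_{i\in G}\delta_{j,i}^2
\gtrsim\sum_{i\in G}v_i^2
\gtrsim\sum_iv_i^2\ge K_q\bar v^2 .
\label{eq:var}
\end{equation}
By (A2) and \eqref{eq:rep}, $|\delta_{j,i}|\lesssim v_i\lesssim r_i\bar v$. Therefore
\begin{equation}
|b_{j,i}|\lesssim r_i/\sqrt{K_q}.
\label{eq:key}
\end{equation}
Since $w_i\le\epsilon^{r_i}$ and $\sup_{r\ge1}r^3\epsilon^r<\infty$,
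\[
\Lambda\lesssim K_q^{-3/2}\sum_ir_i^3\epsilon^{r_i}\lesssim K_q^{-1/2}.
\]

(b) Fix $j$ and $\eta$. The terms of \eqref{eq:Lambda} with $|b_{j,i}|\le2\eta$ total at most $2\eta$. For any other $i$, consider the outcome of $e_i$ for which $|\xi_i|=\max\{p_i,1-p_i\}\ge\frac12$. It has probability $\min\{p_i,1-p_i\}$, so it contributes at least $w_ib_{j,i}^2/2$ to $\ell_j(\eta)$. Hence $\Lambda\le2m\eta+2\sum_j\ell_j(\eta)$. Let $K_q\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\begin{lemma}[Comparison on the orthant]
\label{lem:swap}
Let $O$ be the open or the closed positive orthant of $\mathbb R^m$. In every instance,
\[
\bigl|\Pr(\widehat{\boldsymbol\Delta}\in O)-\Pr(\mathbf Z\in O)\bigr|
\le C_m\Lambda^{1/4}.
\]
\end{lemma}
\begin{IEEEproof}
If $\sigma_j=0$, then $\hat\Delta_j=Z_j=\mu_j$ almost surely. Such a coordinate either makes both probabilities zero or can be deleted. Rescaling the other coordinates preserves $O$, so we may assume that $\sigma_j=1$ and $\delta_{j,i}=b_{j,i}$ for all $j$. We may also assume $0<\Lambda\le1$, since the claim is trivial if no coordinate remains or if $\Lambda>1$. Put $h=\Lambda^{1/4}$.

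\emph{Smoothing.} Fix a smooth function $g:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let
\[
f_-(\mathbf x)=\prod_jg(x_j/h),\qquad
f_+(\mathbf x)=\prod_jg(1+x_j/h).
\]
Then $f_-\le\mathbf 1_O\le f_+$, and $f_-=f_+$ unless $|x_j|<h$ for some $j$. Each $Z_j$ has density at most $1/2$, so a union bound gives
\begin{equation}
\mathbb Ef_+(\mathbf Z)-\mathbb Ef_-(\mathbf Z)\le mh .
\label{eq:strip}
\end{equation}

\emph{Replacement.} Let $f$ be $f_-$ or $f_+$. Pass from $\widehat{\boldsymbol\Delta}$ to $\mathbf Z$ by replacing $\xi_i$ with $\gamma_i$, one index at a time. At step $i$, condition on the variables with other indices. The expectation of $f$ then changes by $\mathbb E\varphi(\gamma_i)-\mathbb E\varphi(\xi_i)$, where $\varphi(s)=f(\mathbf x+s\boldsymbol\delta_i)$ for a fixed $\mathbf x$. Write $a_i=\max_j|b_{j,i}|$. By the product rule,
\[
\sup|\varphi^{(\nu)}|\le C_m(a_i/h)^\nu,\qquad\nu=2,3 .
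\]
Both $\xi_i$ and $\gamma_i$ have mean $0$ and variance $w_i$. Both also have third absolute moment at most $w_i$, because $|\xi_i|\le1$, $\mathbb E|\gamma_i|^3\le2w_i^{3/2}$, and $w_i\le1/4$. The Taylor polynomial of $\varphi$ at $0$ of degree $\nu-1$ thus has the same expectation at $\xi_i$ and at $\gamma_i$, and the remainders give
\[
|\mathbb E\varphi(\gamma_i)-\mathbb E\varphi(\xi_i)|
\le C_mw_i(a_i/h)^\nu,\qquad\nu=2,3 .
\]
As $h\le1$, the better of the two bounds is at most $C_mh^{-3}w_i\min\{a_i^2,a_i^3\}$. Summing over $i$ yields
\begin{equation}
|\mathbb Ef(\widehat{\boldsymbol\Delta})-\mathbb Ef(\mathbf Z)|
\le C_mh^{-3}\Lambda=C_mh .
\label{eq:swap}
\end{equation}

By \eqref{eq:swap} and $f_-\le\mathbf 1_O\le f_+$, both probabilities in the lemma lie between $\mathbb Ef_-(\mathbf Z)-C_mh$ and $\mathbb Ef_+(\mathbf Z)+C_mh$. By \eqref{eq:strip}, this interval has length at most $(m+2C_m)h$.
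\end{IEEEproof}

\begin{theorem}[Gaussian approximation of the retrieval error]
\label{thm:main}
In every instance,
\begin{equation}
\bigl|P_e(\mathbf v_q)-[1-\Phi_m(\mathbf 0;-\boldsymbol\mu,\boldsymbol\Sigma)]\bigr|
\le C_m\Lambda^{1/4}+\beta .
\label{eq:main}
\end{equation}
Under Assumption~\ref{as:seq}, the left-hand side
\begin{enumerate}
\item[(a)] is $O(K_q^{-1/8})$ if (A2)--(A4) hold;
\item[(b)] tends to zero if (L) holds and $\beta\to0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For any tie-breaking rule,
\[
\Pr(\widehat{\boldsymbol\Delta}>\mathbf 0)
\le1-P_e(\mathbf v_q)
\le\Pr(\widehat{\boldsymbol\Delta}\ge\mathbf 0).
\]
By Lemma~\ref{lem:swap}, both outer terms are within $C_m\Lambda^{1/4}+\beta$ of $\Pr(\mathbf Z\ge\mathbf 0)=\Phi_m(\mathbf 0;-\boldsymbol\mu,\boldsymbol\Sigma)$. This proves \eqref{eq:main}. Now apply Lemma~\ref{lem:small}, noting that in case (a) we eventually have $\beta=0$.
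\end{IEEEproof}

Part (a) contains \cite[Theorem~1]{source} under the conditions from which it is derived there. Part (b) contains the version in which the Lindeberg condition is a hypothesis, since the boundary hypothesis of \cite{source} says that $\beta=0$. We do not claim that the exponent $1/8$ is optimal.

\subsection{Scope of the Assumptions}
The proof is complete. The two remarks below concern its hypotheses.

\paragraph*{\textbf{Growth of the support is not enough}}
Let $n=2$, $R=1$, and $\epsilon=1/5$. Let the query consist of $K_q$ distinct terms, let one document equal the query, and let the other differ from it only in having a new word in place of the first term. Shared terms have zero IDF weight. With normalized term frequencies, the margin is therefore $\zeta_1^2K_q^{-2}(2e_1-1)$. For every $K_q$, the error probability is $1/5$, while its Gaussian approximation is $\Phi(-3/4)\approx0.227$. Some condition beyond Assumption~\ref{as:seq} is thus necessary.

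Here $\beta=0$, and $\widehat{\boldsymbol\Delta}$ and $\mathbf Z$ have the same weak limit, namely zero. The example therefore also shows that the continuity-set step in \cite{source} needs a uniformity argument on the scale of the $\sigma_j$ when the Gaussian law varies. Lemma~\ref{lem:swap} supplies one.

\paragraph*{\textbf{Normalization of the documents}}
Conditions (A2)--(A4) exclude document vectors whose nonnegative entries sum to at most one. For such vectors, $\sum_i(v_{d_k,i}-v_{d_j,i})^2\le2$. Then (A2) and \eqref{eq:rep} give $\sum_{i\in G}\delta_{j,i}^2\lesssim\bar v^2$, which contradicts \eqref{eq:var}. Our proof is not subject to this restriction. The rate in part (a) uses only $\sigma_j>0$ and \eqref{eq:key}, and these, like (L), are unaffected by a common rescaling of the $\boldsymbol\delta_i$. For example, let two documents split a query of distinct terms into two nearly equal parts. With raw counts as document features, (A1)--(A4) hold. With normalized counts, \eqref{eq:key} and (L) still hold, and the rate is the same.

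\section{Conclusion}
\label{sec:conclusion}
The Gaussian approximation of \cite{source} follows from a third-moment estimate, Taylor's formula in one variable, and a union bound. For fixed $n$, $\epsilon$, and $R$, conditions (A2)--(A4) give an error of $O(K_q^{-1/8})$. The repetition rule is what makes the estimate simple: the terms that could move the margins most are exponentially unlikely to be erased.

\appendix[Varying Design Rates]
Suppose that $R$ may depend on the instance, or more generally that the $r_i$ are arbitrary positive integers. We show that the left-hand side of \eqref{eq:main} still tends to zero if $m$ and $\epsilon$ are fixed and (A1)--(A4) hold. Neither \eqref{eq:var} nor \eqref{eq:main} uses the rule \eqref{eq:rep}. Thus $\sigma_j^2\gtrsim V:=\sum_{i\in G}v_i^2$, and eventually $\beta=0$. By (A2), and then (A1) and (A4),
\[
\max_{i,j}b_{j,i}^2\lesssim\frac{\max_iv_i^2}{V}
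\lesssim\frac1{|G|}+\frac{\sum_{i\notin G}v_i^2}{V}\to0 .
\]
Hence $\Lambda\le m\max_{i,j}|b_{j,i}|\to0$, and \eqref{eq:main} gives the claim.

\end{document}
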